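\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\emph{Proof. }}{\hfill$\square$\par\medskip}

\newcommand{\Lap}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\vol}{\operatorname{vol}}

\title{Limits of Spectral Active Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the lack of guarantees for the active learning rule of Holtz, Chen, Cloninger, Cheng and Mishne, we ask how far any other choice of labels can improve on it. We study the single-eigenvector form of the rule, and we judge a labeled set by the quantity that the rule targets, the smallest eigenvalue of the grounded Laplacian. The answer depends on the largest ratio $\kappa$ between an effective resistance $R(x,y)$ and $1/d_x+1/d_y$, where $d$ denotes degree. Suppose that $\kappa$ is fixed, the number of labels grows, and the optimal eigenvalue is negligible compared with the minimum degree. We first show that, on connected weighted graphs, no set of the same size beats the rule by a factor larger than $2\kappa+8+o(1)$. Next, we construct nearly regular weighted graphs on which the factor $2\kappa-2$ is approached, and others on which every ordering of the vertices loses a factor of almost $\kappa-1$ at some budget. Finally, we consider random $\varepsilon$-graphs on a flat torus of dimension at least two, with a continuous positive density, $\varepsilon\to0$ and superlogarithmic degrees. There the rule is asymptotically optimal at every vanishing label rate. At label rates $o(\varepsilon^2)$, however, every asymptotically optimal selection puts almost all of its labels near the global maxima of the density, and the threshold $\varepsilon^2$ is sharp.
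\end{abstract}

\noindent\textbf{Keywords:} active learning, graph learning, grounded Laplacian, effective resistance, lower bounds

\section{Introduction}

Graph-based semi-supervised methods predict the labels of many vertices from the labels of a few. When labels are scarce, the predictions depend strongly on where those few lie, and an active learner is allowed to choose them. A standard measure of the quality of a labeled set $S$ is the smallest eigenvalue $\lambda(S)$ of the \emph{grounded Laplacian}, the matrix left after the rows and columns of $S$ are deleted from the graph Laplacian. Its reciprocal is the worst-case squared error of Laplace learning \citep{zhu} over signals of unit energy.

Laplace learning degenerates at very low label rates \citep{nadler,cst}. For this regime, \citet{holtz} proposed a classifier and a rule for selecting labels. The classifier solves a quadratic program on a Stiefel manifold. Such programs were studied further by \citet{chen} and are NP-hard in general \citep{shu}. The selection rule repeatedly labels the vertex with the largest \emph{spectral score} $\dt_xu_x^2$, where $u$ is the eigenvector for $\lambda(S)$ and $\dt_x$ is the degree of $x$ among the unlabeled vertices. \citet{holtz} motivate the score as a proxy for the increase of $\lambda(S)$, and they leave a more rigorous analysis of it open.

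The closest earlier work is that of \citet{wang}. They proved that maximizing $\lambda(S)$ under a cardinality constraint is NP-hard and that $\lambda$ is not submodular, so the usual analysis of greedy methods does not apply. They also proposed, as a heuristic, the nearly identical score $2u_x\sum_yw_{xy}u_y$. A related eigenvector rule is used for sampling graph signals \citep{anis}. Guarantees are known for other algorithms. \citet{clark} bound the number of vertices selected through a submodular surrogate, and \citet{cohen} and \citet{john} give approximation algorithms for the cut-based objective of \citet{guillory}. \citet{pirani} determine $\lambda(S)$ asymptotically in settings where its eigenvector is nearly constant. We know of no earlier approximation guarantee for either the spectral score or the score of \citet{wang}.

The main obstacle is that a greedy step may leave $\lambda(S)$ almost unchanged, and this can happen for a constant fraction of all steps. We therefore do not measure progress step by step. We take the pointwise maximum of all the eigenvectors that the rule computes, and we use this one function to bound the eigenvalue of every competing set. The argument resembles that of \citet{gonzalez} for farthest-point clustering, in that the run of the algorithm certifies its own quality. Taking maxima of subsolutions is a classical device of potential theory. The new step is to show that each label adds a definite amount to the resulting inequality.

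\subsection{Contribution}

Let $S_m$ be the first $m$ vertices chosen by the score, and let $\lambda_m^*$ be the largest eigenvalue attained by any $m$ vertices. The \emph{improvement factor} $F_m=\lambda_m^*/\lambda(S_m)$ is the most that another method could gain, even with unlimited computation. Let $\kappa$ be the largest value of $R(x,y)/(1/d_x+1/d_y)$, where $R$ is effective resistance. Our results are as follows.

\begin{enumerate}
\item We prove a lower bound on the error $1/\lambda(T)$ of every competing set $T$, on every connected weighted graph (Theorem~\ref{thm:general}). For fixed $\kappa$, as $m\to\infty$ and $\lambda_m^*/d_{\min}\to0$, it gives $F_m\le2\kappa+8+o(1)$. If adjacent vertices also have asymptotically equal degrees, then $F_m\le2\kappa+o(1)$, and $F_m\to1$ when $\kappa\to1$ (Corollary~\ref{cor:limit}).
\item In the same regime, we construct nearly regular weighted graphs on which $F_m$ is at least $\max\{\kappa,2\kappa-2\}$, up to an arbitrarily small error (Theorem~\ref{thm:tight}). The worst case in this regime is thus $2\kappa+O(1)$. No rule that fixes one order of queries for all budgets can guarantee a factor below $\kappa-1$ (Proposition~\ref{prop:order}).
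\item On random $\varepsilon$-graphs over a flat torus, under the assumptions of Section~\ref{sec:geometric}, we show that $F_m\to1$ at every vanishing label rate (Theorem~\ref{thm:geometric}).
\item On the same graphs, we show that asymptotically optimal sets concentrate at the global maxima of the density at label rates $o(\varepsilon^2)$, and spread over the whole space at vanishing rates much larger than $\varepsilon^2$ (Theorem~\ref{thm:threshold}).
\end{enumerate}

Throughout, we study the score with one exact eigenvector, started from the empty set. The experiments of \citet{holtz} use a variant with three eigenvectors and a margin term, which we do not analyze.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:analysis} proves the bounds for competing sets, and Section~\ref{sec:examples} gives the matching examples. Section~\ref{sec:geometric} treats geometric graphs, and Section~\ref{sec:conclusion} lists open questions.

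\section{Preliminaries and notations}\label{sec:prelim}

We consider a connected graph on a set $\V$ of $M\ge2$ vertices, with symmetric weights $w_{xy}\ge0$ and $w_{xx}=0$. The degrees are $d_x=\sum_yw_{xy}$, and $\vol(S)=\sum_{x\in S}d_x$. The Laplacian is $\Lap=\operatorname{diag}(d)-W$. We write $e_x$ for the standard basis vectors, $\|\cdot\|$ for the Euclidean norm, and
\[
\En(f,g)=\langle f,\Lap g\rangle,\qquad \En(g)=\En(g,g)=\sum_{\{x,y\}}w_{xy}(g_x-g_y)^2 .
\]
For a proper subset $S$ of $\V$ with complement $\U$, the smallest eigenvalue of the principal submatrix $\Lap_\U$ is
\[
\lambda(S)=\min\{\En(g)/\|g\|^2:\ g\ne0,\ g=0\text{ on }S\}.
\]
It is nondecreasing in $S$. If $u$ is a minimizer, then so is $|u|$. We call a nonnegative minimizer a \emph{ground state} of $S$. It satisfies $(\Lap u)_x=\lambda(S)u_x$ for $x\in\U$.

If $\hat y$ is the harmonic extension of a signal $y$ from a nonempty set $S$, then $y-\hat y$ vanishes on $S$ and has energy at most $\En(y)$. Hence $\|y-\hat y\|^2\le\En(y)/\lambda(S)$, with equality for a ground state. This is the sense in which $1/\lambda(S)$ is a worst-case error.

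We use two standard bounds. For every $g$ that vanishes on $S$ and is positive on $\U$,
\begin{equation}\label{eq:basic}
\min_{x\in\U}\frac{(\Lap g)_x}{g_x}\ \le\ \lambda(S)\ \le\ \frac{\vol(S)}{M-|S|}.
\end{equation}
The left side is Barta's inequality, and follows from $\lambda(S)\langle u,g\rangle=\langle u,\Lap g\rangle$. The right side follows by testing with the indicator of $\U$.

\subsection{The spectral score}

Algorithm~\ref{alg:score} states the rule of \citet{holtz}. Our results hold for every choice of ground states and every way of breaking ties. Since $u^0$ is constant, the first vertex $v_0$ has maximum degree.

\begin{algorithm}[ht]
\caption{Label selection by the spectral score}\label{alg:score}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$
\For{$t=0,1,\dots,M-1$}
\State $u^t\gets$ a ground state of $S_t$
\State $\dt^t_x\gets\sum_{y\notin S_t}w_{xy}$ for each $x\notin S_t$
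\State $v_t\gets$ a maximizer of $\dt^t_x(u^t_x)^2$ over $x\notin S_t$
\State $S_{t+1}\gets S_t\cup\{v_t\}$
\EndFor
\end{algorithmic}
\end{algorithm}

For a budget $1\le m<M$, define
\[
\lambda_m^*=\max_{|T|=m}\lambda(T),\qquad F_m=\frac{\lambda_m^*}{\lambda(S_m)},\qquad \delta_m=\frac{\lambda_m^*}{d_{\min}}.
\]
The parameter $\delta_m$ is small at low label rates, since \eqref{eq:basic} gives
\begin{equation}\label{eq:delta}
\delta_m\le\frac{d_{\max}}{d_{\min}}\cdot\frac{m}{M-m}.
\end{equation}

\subsection{Effective resistance}

For nonempty $S$ and $x\in\U$, the effective resistance between $x$ and $S$ is
\begin{equation}\label{eq:res}
R(x,S)=(\Lap_\U^{-1})_{xx}=\max\{g_x^2/\En(g):\ g\ne0,\ g=0\text{ on }S\}.
\end{equation}
We write $R(x,y)=R(x,\{y\})$ and
\[
\kappa=\max_{x\ne y}\frac{R(x,y)}{1/d_x+1/d_y}.
\]
This parameter is at most the reciprocal of the spectral gap of the normalized Laplacian \citep{lovasz}, and is often much smaller. \Citet{luxburg} showed that $R(x,y)$ is close to $1/d_x+1/d_y$ on large neighborhood graphs.

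Our proofs involve only the resistances met during the run. Put
\[
\kappa_t=d_{v_t}R(v_t,S_t)\quad(t\ge1),\qquad K_m=(\kappa_1\cdots\kappa_m)^{1/m}.
\]
Taking $g=e_{v_t}$ in \eqref{eq:res} shows that $\kappa_t\ge1$.

\begin{proposition}[Resistances along the run]\label{prop:det}
For $1\le m<M$, we have $K_m\le(m+1)^{1/m}\kappa\le2\kappa$.
\end{proposition}

\begin{proof}
Let $H$ be the principal submatrix of $(\Lap_{\V\setminus\{v_0\}})^{-1}$ indexed by $v_1,\dots,v_m$. A Schur complement in the inverse of a matrix is the inverse of the corresponding principal submatrix. The successive pivots of $H$ are therefore $R(v_t,S_t)$, and $\det H=\prod_{t=1}^mR(v_t,S_t)$.

Let $c=(d_{v_1},\dots,d_{v_m})^\top$ and $\nu=\sum_{t=0}^md_{v_t}$. In this proof, $e_{v_1},\dots,e_{v_m}$ denote the basis vectors of $\mathbb{R}^m$, and $e_{v_0}=0$. Summing over pairs in $\{v_0,\dots,v_m\}$, define the positive definite matrix
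\[
Q=\sum_{\{x,y\}}\frac{d_xd_y}{\nu}(e_x-e_y)(e_x-e_y)^\top=\operatorname{diag}(c)-\frac{cc^\top}{\nu}.
\]
Since $v_0$ has maximum degree,
\[
\det Q=\frac{d_{v_0}}{\nu}\prod_{t=1}^md_{v_t}\ge\frac1{m+1}\prod_{t=1}^md_{v_t}.
\]
Since $(e_x-e_y)^\top H(e_x-e_y)=R(x,y)$,
\[
\operatorname{tr}(QH)=\sum_{\{x,y\}}\frac{d_xd_y}{\nu}R(x,y)\le\frac\kappa\nu\sum_{\{x,y\}}(d_x+d_y)=\kappa m.
\]
The eigenvalues of $QH$ are positive, so the AM--GM inequality gives $\det(QH)\le\kappa^m$. Hence $K_m^m\le(m+1)\kappa^m$.
\end{proof}

\section{Analysis of the Spectral Score}\label{sec:analysis}

In this section, we build one test function from the run of Algorithm~\ref{alg:score}. We then apply it to an arbitrary competing set, first on general graphs and then on graphs whose degrees vary slowly.

\subsection{The envelope of the ground states}\label{sec:envelope}

Fix $1\le m<M$, and write $\lambda_t=\lambda(S_t)$ and $\lambda=\lambda_m$. Throughout this subsection we assume that $\lambda<d_{\min}$. For $1\le t\le m$ and $x\notin S_t$, the eigenvalue equation reads
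\begin{equation}\label{eq:eig}
(d_x-\lambda_t)u^t_x=\sum_{y\notin S_t}w_{xy}u^t_y .
\end{equation}
Thus $u^t_x>0$ implies $\dt^t_x>0$, and the largest score is positive. We scale $u^t$ so that
\begin{equation}\label{eq:norm}
\dt^t_x(u^t_x)^2\le1\quad\text{for all }x\notin S_t,\qquad\text{with equality at }x=v_t.
\end{equation}
For the analysis we replace $u^0$ by the zero vector. With maxima taken pointwise and $f^{m+1}=0$, define for $0\le t\le m$
\[
f^t=\max\{u^t,\dots,u^m\},\qquad h^t=f^t-f^{t+1},\qquad z^t=f^t-u^t.
\]
We call $f=f^0=f^1$ the \emph{envelope}, and we put
\[
\Gamma=\En(f)+2\sum_{t=0}^m\langle h^t,Wz^t\rangle .
\]
The vectors $h^t=(u^t-f^{t+1})_+$ and $z^t=(f^{t+1}-u^t)_+$ are nonnegative and have disjoint supports. In particular, $\Gamma\ge\En(f)$. Moreover, $h^t$ vanishes on $S_t$, and
\begin{equation}\label{eq:peak}
h^t_{v_t}=f_{v_t}\quad(0\le t\le m),\qquad d_{v_t}(h^t_{v_t})^2\ge1\quad(1\le t\le m).
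\end{equation}
To see this, note that $u^s$ vanishes at $v_t$ for $s>t$, so $h^t_{v_t}=u^t_{v_t}$. For $s<t$ we have $\dt^s_{v_t}\ge\dt^t_{v_t}$, so \eqref{eq:norm} gives $u^s_{v_t}\le u^t_{v_t}$. The inequality in \eqref{eq:peak} follows from \eqref{eq:norm} and $d_{v_t}\ge\dt^t_{v_t}$.

The next proposition is the key estimate. Each label contributes to its left side, whether or not that label raises the eigenvalue.

\begin{proposition}[Envelope inequality]\label{prop:envelope}
Assume $\lambda<d_{\min}$. Then
\begin{equation}\label{eq:env1}
\Gamma+\frac m{K_m}\le2\lambda\|f\|^2 .
\end{equation}
For $0<\eta\le1$ and $\varphi(s)=\eta/(\eta+s-1)$, we also have
\begin{equation}\label{eq:env2}
\En(f)+m\bigl(\varphi(K_m)-\delta_m\bigr)\le(1+\eta)\lambda\|f\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $1\le t\le m$, and drop the index from $u^t,h^t,z^t$ and $v_t$. Since $h$ vanishes on $S_t$, we have $\En(h,u)=\lambda_t\langle h,u\rangle$. Since $h$ and $z$ have disjoint supports, $\langle h,z\rangle=0$ and $\En(h,z)=-\langle h,Wz\rangle$. From $f^t=u+z$ and $f^{t+1}=f^t-h$ we obtain
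\begin{align*}
\En(f^t)-\En(f^{t+1})&=2\lambda_t\langle h,u\rangle-2\langle h,Wz\rangle-\En(h),\\
\|f^t\|^2-\|f^{t+1}\|^2&=2\langle h,u\rangle-\|h\|^2 .
\end{align*}
Put $J_t=\En(h)-(1-\eta)\lambda_t\|h\|^2$, which is nonnegative by the definition of $\lambda_t$. Eliminating $\langle h,u\rangle$ gives
\[
\En(f^t)-\En(f^{t+1})+2\langle h,Wz\rangle+J_t=\lambda_t\bigl(\|f^t\|^2-\|f^{t+1}\|^2\bigr)+\eta\lambda_t\|h\|^2 .
\]
Both $h$ and $f^{t+1}$ are nonnegative, so $\|h\|^2\le\|f^t\|^2-\|f^{t+1}\|^2$. We sum over $t$, using $\lambda_t\le\lambda$ and $h^0=0$, and find
\begin{equation}\label{eq:telescope}
\Gamma+\sum_{t=1}^mJ_t\le(1+\eta)\lambda\|f\|^2 .
\end{equation}
For $\eta=1$, equations \eqref{eq:res} and \eqref{eq:peak} give $J_t=\En(h)\ge h_v^2/R(v,S_t)\ge1/\kappa_t$. The AM--GM inequality then yields \eqref{eq:env1}.

For general $\eta$, write $h=g+ce_v$ with $c=(\Lap h)_v/d_v$. Then $g$ vanishes on $S_t$ and $(\Lap g)_v=0$. Hence $\En(h)=\En(g)+d_vc^2$ and $\|h\|^2\le\|g\|^2+h_v^2$. Since $\lambda_t\|g\|^2\le\En(g)$, it follows that
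\[
J_t\ge\eta\En(g)+d_vc^2-\lambda_th_v^2 .
\]
Let $\U=\V\setminus S_t$ and $\psi=\Lap_\U^{-1}e_v-e_v/d_v$, extended by zero on $S_t$. Then $\En(\psi,g)=g_v$ and $\En(\psi)=R(v,S_t)-1/d_v$. By Cauchy--Schwarz, $g_v^2\le\En(g)(\kappa_t-1)/d_v$. A second application gives
\[
h_v^2=(g_v+c)^2\le\Bigl(\frac{\kappa_t-1}{\eta d_v}+\frac1{d_v}\Bigr)\bigl(\eta\En(g)+d_vc^2\bigr).
\]
Therefore $J_t\ge d_vh_v^2\,(\varphi(\kappa_t)-\delta_m)$. Together with \eqref{eq:peak} and $J_t\ge0$, this shows that $J_t\ge\varphi(\kappa_t)-\delta_m$.

Finally, $\varphi(e^s)=\eta\sum_{j\ge0}(1-\eta)^je^{-(j+1)s}$ is convex for $s\ge0$. Jensen's inequality gives $\sum_t\varphi(\kappa_t)\ge m\varphi(K_m)$, and \eqref{eq:env2} follows from \eqref{eq:telescope}.
\end{proof}

To test a competing set we will set $f$ to zero on it, so we need to bound $d_xf_x^2$. The normalization \eqref{eq:norm} involves the reduced degree, which can be far below $d_x$. The second term in $\Gamma$ pays for the difference.

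\begin{proposition}[Height of the envelope]\label{prop:height}
Assume $\lambda<d_{\min}$. Then $\sum_x\bigl(\sqrt{d_x}f_x-1\bigr)_+^2\le\Gamma$.
\end{proposition}

\begin{proof}
We compare both sides with $Y=\sum_{t=0}^m\sum_xw_{xv_t}f_xz^t_x$, whose terms are nonnegative.

Let $x$ satisfy $\sqrt{d_x}f_x>1$, and choose $s\ge1$ with $f_x=u^s_x$. Then $x\notin S_s$ and $0<\dt^s_x\le f_x^{-2}<d_x=\dt^0_x$. For $t<s$, we have $w_{xv_t}=\dt^t_x-\dt^{t+1}_x$ and
\[
z^t_x=f_x-u^t_x\ge\bigl(f_x-(\dt^t_x)^{-1/2}\bigr)_+ .
\]
The function $r\mapsto(f_x-r^{-1/2})_+$ is nondecreasing, so
\[
\sum_{t<s}w_{xv_t}f_xz^t_x\ge f_x\int_{f_x^{-2}}^{d_x}\bigl(f_x-r^{-1/2}\bigr)\,dr=\bigl(\sqrt{d_x}f_x-1\bigr)^2 .
\]
Summing over such $x$ shows that the sum in the proposition is at most $Y$.

On the other hand, $0\le z^t_x\le f_x$ implies
\[
f_xz^t_x\le f_{v_t}z^t_x+(f_x-f_{v_t})_+z^t_x\le f_{v_t}z^t_x+\tfrac12(f_x-f_{v_t})_+^2+\tfrac12f_xz^t_x .
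\]
We multiply by $w_{xv_t}$ and sum over $t$ and $x$. By \eqref{eq:peak}, the first terms add up to at most $\sum_t\langle h^t,Wz^t\rangle$. The second terms add up to at most $\En(f)/2$, because each edge contributes in at most one orientation. Thus $Y\le\Gamma/2+Y/2$, and $Y\le\Gamma$.
\end{proof}

\subsection{A lower bound for every competing set}

\begin{theorem}[Arbitrary graphs]\label{thm:general}
For every connected weighted graph, every $1\le m<M$ and every nonempty proper subset $T$ of $\V$,
\[
\frac1{\lambda(T)}+\frac1{d_{\min}}\ \ge\ \Bigl(2K_m\frac{|T|}m+8\Bigr)^{-1}\frac1{\lambda(S_m)}.
\]
In particular, $F_m\le\bigl(2(m+1)^{1/m}\kappa+8\bigr)(1+\delta_m)$.
\end{theorem}

\begin{proof}
The first claim is immediate if $\lambda=\lambda(S_m)\ge d_{\min}$, so assume $\lambda<d_{\min}$. Let $f_T$ equal $f$ on $T$ and zero elsewhere. Since $f\ge0$, Proposition~\ref{prop:height} and the triangle inequality give
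\[
\En(f_T)\le\sum_{x\in T}d_xf_x^2\le\bigl(\sqrt{|T|}+\sqrt\Gamma\bigr)^2 .
\]
Put $Z=(\sqrt{|T|}+2\sqrt\Gamma)^2$. Then $d_{\min}\|f_T\|^2\le Z$, and $\En(f-f_T)\le Z$ because $\En(f)\le\Gamma$. The vector $f-f_T$ vanishes on $T$, so
\[
\|f\|^2=\|f-f_T\|^2+\|f_T\|^2\le Z\Bigl(\frac1{\lambda(T)}+\frac1{d_{\min}}\Bigr).
\]
By Cauchy--Schwarz and \eqref{eq:env1},
\[
Z\le\Bigl(K_m\frac{|T|}m+4\Bigr)\Bigl(\frac m{K_m}+\Gamma\Bigr)\le\Bigl(2K_m\frac{|T|}m+8\Bigr)\lambda\|f\|^2 .
\]
Since $f\ne0$, the first claim follows. For the second, take an optimal set $T$ of size $m$ and apply Proposition~\ref{prop:det}.
\end{proof}

\subsection{Graphs with slowly varying degrees}

The additive constant disappears when neighbors have similar degrees. Define
\[
\theta=\max\bigl\{\sqrt{d_x/d_y}:\ w_{xy}>0\bigr\}\ge1.
\]
Distant vertices may still have very different degrees when $\theta$ is close to one.

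\begin{theorem}[Slowly varying degrees]\label{thm:smooth}
Let $1\le m<M$ and $0<\eta\le1$, and suppose that $\delta_m<\varphi(K_m)=\eta/(\eta+K_m-1)$. Then
\[
F_m\le\frac{\theta(\theta^2+\delta_m)}{1-\delta_m}\cdot\frac{1+\eta}{\varphi(K_m)-\delta_m}.
\]
\end{theorem}

\begin{proof}
Since $\delta_m<\varphi(K_m)\le1$, Section~\ref{sec:envelope} applies. We first show that
\begin{equation}\label{eq:pointwise}
d_xf_x^2\le\mu:=\frac\theta{1-\delta_m}\qquad\text{for all }x.
\end{equation}
Fix $1\le t\le m$, and let $x$ maximize $d_x(u^t_x)^2$. Every neighbor $y$ of $x$ has $u^t_y\le\theta u^t_x$, so \eqref{eq:eig} gives $(1-\delta_m)d_x\le\theta\dt^t_x$. By \eqref{eq:norm}, $d_x(u^t_x)^2\le\mu$. This proves \eqref{eq:pointwise}, which in turn gives $(Wf)_x\le\theta\sqrt{\mu d_x}$ for all $x$.

Let $T$ be an optimal set of size $m$. Expanding the energy and using $\En(f_T)\le\sum_{x\in T}d_xf_x^2$, we get
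\begin{align*}
\En(f-f_T)&\le\En(f)+\sum_{x\in T}\bigl(2f_x(Wf)_x-d_xf_x^2\bigr)\\
&\le\En(f)+\sum_{x\in T}\frac{(Wf)_x^2}{d_x}\le\En(f)+m\mu\theta^2 .
\end{align*}
Also $\lambda_m^*\|f_T\|^2\le m\mu\delta_m$ by \eqref{eq:pointwise}. Therefore
\[
\lambda_m^*\|f\|^2\le\En(f)+m\mu(\theta^2+\delta_m)\le\frac{\mu(\theta^2+\delta_m)}{\varphi(K_m)-\delta_m}\Bigl(\En(f)+m\bigl(\varphi(K_m)-\delta_m\bigr)\Bigr),
\]
where the last step holds because the fraction is at least one. Inequality \eqref{eq:env2} completes the proof.
\end{proof}

\begin{corollary}[Many labels at a low rate]\label{cor:limit}
Fix $\bar\kappa\ge1$. Consider a sequence of graphs and budgets with $\limsup\kappa\le\bar\kappa$, $m\to\infty$ and $\delta_m\to0$. Then $\limsup F_m\le2\bar\kappa+8$. If also $\theta\to1$, then
\[
\limsup F_m\le
\begin{cases}
\bar\kappa+2\sqrt{\bar\kappa-1},&1\le\bar\kappa\le2,\\
2\bar\kappa,&\bar\kappa\ge2.
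\end{cases}
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:general}. For the second, Proposition~\ref{prop:det} and Theorem~\ref{thm:smooth} give $\limsup F_m\le(1+\eta)(\eta+\bar\kappa-1)/\eta$ for each fixed $\eta\in(0,1]$. Take $\eta=\min\{1,\sqrt{\bar\kappa-1}\}$, or let $\eta\to0$ if $\bar\kappa=1$.
\end{proof}

\begin{remark}
By \eqref{eq:eig}, the score of \citet{wang} equals $2(d_x-\lambda_t)(u^t_x)^2$. Its first choice also has maximum degree. If $u^t$ is scaled so that the largest score is $2$, then $d_{v_t}(u^t_{v_t})^2\ge1$ and \eqref{eq:pointwise} holds. Proposition~\ref{prop:det} and Theorem~\ref{thm:smooth} use nothing else about the selection rule. They therefore hold for that score too, when it is computed with exact eigenvectors.
\end{remark}

\section{Worst-Case Graphs}\label{sec:examples}

In this section, we show that the term $2\kappa$ cannot be reduced. The score loses a factor of about $\kappa$ because degree overstates how well a vertex is connected to the rest of the graph. It loses a further factor of two because the second half of its labels can be spent with little gain.

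\subsection{Construction}

Fix $q>0$, and let $N$ be a large integer. All limits in this section are taken as $N\to\infty$. Put
\[
p=q+1/N,\qquad a=N^3,\qquad b=N^5,\qquad r\in\{1,N+1\}.
\]
The graph $G_r$ has $r$ \emph{small blocks} $A_1,\dots,A_r$ of size $a$, and $N$ \emph{large blocks} $B_1,\dots,B_N$ of size $b$. Let $A=\bigcup_iA_i$ and $B=\bigcup_jB_j$. Two vertices of the same small block are joined with weight $p/a$, and two vertices of the same large block with weight $q/b$. Every vertex of $A$ is joined to every vertex of $B$ with weight $1/(rab)$. There are no other edges.

The degrees on $A$ and on $B$ are
\[
d_A=p-\frac pa+\frac N{ra}=q+\frac1N+O(N^{-2}),\qquad d_B=q+\frac{1-q}b .
\]
Thus $d_A>d_B$ for large $N$, and $d_{\max}/d_{\min}\to1$. By \eqref{eq:delta}, $\delta_m\to0$ uniformly for $m\le2N$.

\begin{proposition}[Properties of $G_r$]\label{prop:blocks}
For large $N$, the following hold.
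\begin{enumerate}
\item[(i)] $\kappa\le q+1+o(1)$.
\item[(ii)] If $S$ misses some large block, then $\lambda(S)\le1/b$.
\item[(iii)] $\lambda^*_{jN}\ge(jq-1/N)/b$ for $j=1,2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The vectors with zero sum split into mutually orthogonal invariant subspaces of $\Lap$. A zero-sum vector supported on one block is an eigenvector with eigenvalue $p+N/(ra)$ or $q+1/b$, and both exceed $q$. A zero-sum vector that is constant on blocks has eigenvalue $N/(ra)$ if it is supported on $A$, and eigenvalue $1/b$ if it is supported on $B$. The remaining direction is $\xi=\mathbf 1_A/|A|-\mathbf 1_B/|B|$. It satisfies $\Lap\mathbf 1_A=N\xi$, so $\langle\xi,\Lap^\dagger\xi\rangle=1/N$.

We expand $R(x,y)=\langle e_x-e_y,\Lap^\dagger(e_x-e_y)\rangle$ in these subspaces. Those supported on single blocks contribute at most $2/q$ in total. The others contribute $0$ if $x$ and $y$ share a block, $2r/N$ if they lie in different small blocks, and $2$ if they lie in different large blocks. If $x\in A$ and $y\in B$, they contribute $(r-1)/N+(1-1/N)+1/N\le2$. In every case $R(x,y)\le2(1/q+1+1/N)$. Hence $\kappa\le d_{\max}(1/q+1+1/N)=q+1+o(1)$.

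(ii) The indicator of a large block has energy $1$ and squared norm $b$.

(iii) Let $T$ contain $j$ vertices of each large block. Let $g$ equal $0$ on $T$, $1$ on $B\setminus T$, and $1+1/N$ on $A$. On $B\setminus T$ we have $(\Lap g)_x/g_x=(jq-1/N)/b$. On $A$ we have $(\Lap g)_x/g_x\ge1/(2ra)\ge1/(4N^4)$, which is larger for large $N$. Now apply \eqref{eq:basic}.
\end{proof}

\subsection{Loss of the spectral score}

\begin{theorem}[Tightness]\label{thm:tight}
Let $\bar\kappa>1$ and $\zeta>0$. There is a sequence of weighted graphs and budgets with $\kappa\le\bar\kappa$, $d_{\max}/d_{\min}\to1$, $m\to\infty$ and $\delta_m\to0$, on which every run of Algorithm~\ref{alg:score} has
\[
F_m\ge\max\{\bar\kappa,\,2\bar\kappa-2\}-\zeta .
\]
\end{theorem}

\begin{proof}
We use $G_r$ with $r=N+1$. We claim that $v_0,\dots,v_N$ lie in distinct small blocks. The vertex $v_0$ lies in $A$ because $d_A>d_B$. Suppose that $1\le t\le N$ and that $S_t$ consists of one vertex from each of $t$ small blocks. The unlabeled subgraph is connected, so the ground state is positive on it and unique up to scale. By symmetry, we may take it to equal $1$ on $B$, some $\alpha$ on the small blocks without a label, and some $\beta$ on the unlabeled vertices of the other small blocks. With $c=N/(ra)$, the eigenvalue equations on the small blocks are
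\[
\alpha\bigl(c-\lambda(S_t)\bigr)=c=\beta\bigl(c-\lambda(S_t)+p/a\bigr).
\]
Hence $\alpha>1$ and $\alpha>\beta$. A vertex in a small block without a label has score $d_A\alpha^2$. Every other unlabeled vertex has score at most $\max\{d_A\beta^2,d_B\}$, which is smaller. This proves the claim.

At the budget $m=2N$, at most $N-1$ labels lie in $B$. Parts (ii) and (iii) of Proposition~\ref{prop:blocks} give $F_{2N}\ge2q-1/N$.

At the budget $m=N$, consider the function that is $0$ on $S_N$, equals $1/(1+q)$ on the rest of the $N$ labeled blocks, and equals $1$ elsewhere. Its squared norm is at least $Nb$. Its energy is at most
\[
N\Bigl(\frac p{(1+q)^2}+\frac{q^2}{(1+q)^2}+\frac1a\Bigr)=N\Bigl(\frac q{1+q}+o(1)\Bigr).
\]
With part (iii), this gives $F_N\ge q+1-o(1)$. To finish, take $q<\bar\kappa-1$ sufficiently close to $\bar\kappa-1$, apply part (i), and use the budget with the larger bound.
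\end{proof}

\subsection{Loss of any sequential rule}

One might hope to remove the dependence on $\kappa$ by changing the score. The next example shows that this is impossible for a rule that does not know the final budget. We compare each prefix of an ordering with the best set of the same size, as \citet{mettu} do for clustering.

\begin{proposition}[Arbitrary orderings]\label{prop:order}
Let $\bar\kappa>1$ and $\zeta>0$. For a suitable $q$ and all large $N$, the graph $G_1$ has $\kappa\le\bar\kappa$ and the following property. For every ordering of its vertices, with prefixes $P_m$, some $m\in\{\lfloor\sqrt N\rfloor,N\}$ satisfies $\lambda_m^*/\lambda(P_m)\ge\bar\kappa-1-\zeta$.
\end{proposition}

\begin{proof}
Let $k=\lfloor\sqrt N\rfloor$. If $P_k$ meets $A$, then $P_N$ misses a large block, and Proposition~\ref{prop:blocks} gives $\lambda_N^*/\lambda(P_N)\ge q-1/N$.

Otherwise $P_k\subset B$. Test with the function that is $0$ on the blocks meeting $P_k$ and $1$ elsewhere. This gives $\lambda(P_k)\le k/((N-k)b)$. Now let $T$ consist of $k$ vertices of $A$, and put $s=qk/(N+qk)$. Let $g$ equal $0$ on $T$, $1-s$ on $A\setminus T$, and $1$ on $B$. On $B$ we have $(\Lap g)_x\ge s/b$. On $A\setminus T$, the identity $Ns=qk(1-s)$ gives
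\[
(\Lap g)_x=\frac{pk(1-s)-Ns}a=\frac k{N^4}\,g_x\ge\frac sb\,g_x .
\]
By \eqref{eq:basic}, $\lambda(T)\ge s/b$. Hence $\lambda_k^*/\lambda(P_k)\ge q(N-k)/(N+qk)=q-o(1)$. Again take $q<\bar\kappa-1$ sufficiently close to $\bar\kappa-1$.
\end{proof}

In the regime of Corollary~\ref{cor:limit}, the worst case of the spectral score is therefore within a factor $2+O(1/\bar\kappa)$, for large $\bar\kappa$, of the worst case of the best ordering.

\section{Random Geometric Graphs}\label{sec:geometric}

In this section, we apply the bounds in the limit of infinite unlabeled data. Fix a dimension $D\ge2$ and a continuous positive density $\rho$ on the flat torus $\mathbb{R}^D/\mathbb{Z}^D$. The vertices are $M$ independent samples from $\rho$, and two of them are joined with weight one if their distance is at most $\varepsilon$. As $M\to\infty$, we assume that
\begin{equation}\label{eq:regime}
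\varepsilon\to0\qquad\text{and}\qquad \Delta/\log M\to\infty,\qquad\text{where }\Delta=M\varepsilon^D .
\end{equation}
The positive constants $c$ and $C$ do not depend on $M$ and may change from line to line. We write $\omega_D$ for the volume of the unit ball, and $\bar g_x=(Wg)_x/d_x$ for the average of $g$ over the neighbors of $x$.

The following estimates use the grid comparison of \citet{luxburg}. We need them on the torus and for all pairs of vertices, so we give a proof in the appendix.

\begin{proposition}[Geometry of the sample]\label{prop:sample}
Assume \eqref{eq:regime}. With probability tending to one, the graph is connected and the following hold.
\begin{enumerate}
\item[(i)] $d_x=(1+o(1))\,\omega_D\Delta\rho(x)$ uniformly in $x$. In particular, $\theta=1+o(1)$.
\item[(ii)] $(\bar g_x-\bar g_y)^2\le C\Delta^{-2}(\log M)\,\En(g)$ for all $g,x,y$.
\item[(iii)] $\min_{\tau\in\mathbb{R}}\|g-\tau\mathbf 1\|^2\le C\En(g)/(\Delta\varepsilon^2)$ for all $g$.
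\item[(iv)] $\kappa\le1+o(1)$.
\end{enumerate}
\end{proposition}

We work on this event. We also use that any fixed nonempty open set contains at least $cM$ vertices with probability tending to one. In particular, for each fixed $\zeta>0$, at least $c_\zeta M$ vertices have degree at least $(1-\zeta)d_{\max}$.

\subsection{Asymptotic optimality}

For very small budgets the ground state is nearly constant, as in the setting of \citet{pirani}, and a direct argument suffices.

\begin{proposition}[Very small budgets]\label{prop:small}
Assume \eqref{eq:regime}, and let $1\le m_0=o(\Delta/\log M)$. With probability tending to one, every vertex of $S_{m_0}$ has degree $(1-o(1))d_{\max}$, and $\lambda(S_m)\ge(1-o(1))\,md_{\max}/M$ uniformly for $1\le m\le m_0$.
\end{proposition}

\begin{proof}
Let $1\le m\le m_0$, and let $u$ be a ground state of $S_m$ with maximum $1$. By \eqref{eq:basic}, $\lambda(S_m)=o(d_{\min})$ and $\En(u)\le\lambda(S_m)(M-m)\le md_{\max}$. Proposition~\ref{prop:sample}(ii) then shows that $\bar u$ varies by $o(1)$ over $\V$. At unlabeled vertices, $\bar u_x=(1-\lambda(S_m)/d_x)u_x$. Hence $\bar u=1-o(1)$ everywhere, and $u=1-o(1)$ outside $S_m$.

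We also have $\dt^m_x\ge d_x-m_0=(1-o(1))d_x$. All scores are therefore $(1-o(1))d_x$. Since only $o(M)$ vertices are labeled, the vertex $v_m$ has degree $(1-o(1))d_{\max}$, and $v_0$ has degree $d_{\max}$. Finally, the entries of $\Lap u$ sum to zero, so
\[
\lambda(S_m)\sum_xu_x=\sum_{x\in S_m}d_x\bar u_x=(1-o(1))\,md_{\max}.
\]
Since $\sum_xu_x\le M$, the eigenvalue bound follows.
\end{proof}

\begin{theorem}[Optimality at vanishing label rates]\label{thm:geometric}
Assume \eqref{eq:regime}, and let $1\le m_1=o(M)$. Then $\max_{1\le m\le m_1}F_m\to1$ in probability.
\end{theorem}

\begin{proof}
Let $m_0=\lfloor\sqrt{\Delta/\log M}\rfloor$, which tends to infinity. For $m\le m_0$, combine Proposition~\ref{prop:small} with the bound $\lambda_m^*\le md_{\max}/(M-m)$. For $m_0<m\le m_1$, Propositions~\ref{prop:det} and~\ref{prop:sample} and inequality \eqref{eq:delta} give $K_m\to1$, $\theta\to1$ and $\delta_m\to0$, uniformly in $m$. Theorem~\ref{thm:smooth} yields $F_m\le1+\eta+o(1)$ for every fixed $\eta\in(0,1]$.
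\end{proof}

\subsection{The threshold for exploration}

The score is meant to spread labels over the data. We now determine when it does so. Call a sequence of sets $T$ of size $m=m(M)\ge1$, which may depend on the sample, \emph{asymptotically optimal} if $\lambda(T)/\lambda_m^*\to1$ in probability. By Theorem~\ref{thm:geometric}, $S_m$ is such a sequence whenever $m=o(M)$.

\begin{theorem}[Exploration threshold]\label{thm:threshold}
Assume \eqref{eq:regime}. Let $m=o(M)$, and let $T$ be asymptotically optimal. Let $O$ be a fixed open set that contains all global maximizers of $\rho$.
\begin{enumerate}
\item[(a)] If $m/(M\varepsilon^2)\to0$, then $|T\setminus O|/m\to0$ in probability. If $m=o(\Delta/\log M)$, then moreover $S_m\subset O$ with probability tending to one.
\item[(b)] If $m/(M\varepsilon^2)\to\infty$, then for every fixed ball $\Omega$ there is $c>0$ such that $|T\cap\Omega|\ge cm$ with probability tending to one.
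\end{enumerate}
\end{theorem}

\begin{proof}
Let $m_0=\lfloor\sqrt{\Delta/\log M}\rfloor$ and $\lambda=\lambda(S_m)$. If $m>m_0$, we apply \eqref{eq:env2} with $\eta\to0$ sufficiently slowly. Together with \eqref{eq:pointwise}, it shows that the envelope satisfies
\begin{equation}\label{eq:geoenv}
\En(f)+(1-o(1))m\le(1+o(1))\lambda\|f\|^2,\qquad \max_xd_xf_x^2\le1+o(1).
\end{equation}

(a) We claim that $\lambda\ge(1-o(1))\,md_{\max}/M$. For $m\le m_0$ this is Proposition~\ref{prop:small}, so let $m>m_0$. Let $\tau>0$ be the mean of $f$. By \eqref{eq:basic}, $\lambda\le Cm\Delta/M$. Proposition~\ref{prop:sample}(iii) and \eqref{eq:geoenv} therefore give
\[
\|f-\tau\mathbf 1\|^2\le\frac{C\lambda}{\Delta\varepsilon^2}\|f\|^2\le\frac{Cm}{M\varepsilon^2}\|f\|^2=o(\|f\|^2).
\]
Thus $\|f\|^2=(1+o(1))M\tau^2$. Fix $\zeta\in(0,1)$. At least $c_\zeta M$ vertices have degree at least $(1-\zeta)d_{\max}$, so one of them has $f_x\ge(1-o(1))\tau$. The second part of \eqref{eq:geoenv} gives $(1-\zeta)d_{\max}\tau^2\le1+o(1)$. As $\zeta$ is arbitrary, $\|f\|^2\le(1+o(1))M/d_{\max}$. The first part of \eqref{eq:geoenv} now proves the claim.

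Since $\lambda_m^*\ge\lambda$, the claim and \eqref{eq:basic} imply $\vol(T)\ge(1-o(1))\,md_{\max}$. By compactness and Proposition~\ref{prop:sample}(i), every vertex outside $O$ has degree at most $(1-c)d_{\max}$. Hence $|T\setminus O|=o(m)$. The statement about $S_m$ follows from the same degree bound and Proposition~\ref{prop:small}.

(b) Here $m>m_0$ for large $M$, because $M\varepsilon^2\ge\Delta$. By \eqref{eq:geoenv}, $\|f\|^2\le CM/\Delta$, and so $\lambda_m^*\ge\lambda\ge cm\Delta/M$. We may assume that $\Omega$ has radius less than $1/2$. Let $g_x$ be the distance from $x$ to the complement of $\Omega$. Then $0\le g\le1$, $\En(g)\le CM\Delta\varepsilon^2$ and $\|g\|^2\ge cM$. After setting $g$ to zero on $T$, its squared norm is at least $cM-m$, and its energy is at most $2\En(g)+2d_{\max}|T\cap\Omega|$. Therefore
\[
\frac{cm\Delta}M\le\lambda(T)\le C\Delta\Bigl(\varepsilon^2+\frac{|T\cap\Omega|}M\Bigr).
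\]
Since $\varepsilon^2=o(m/M)$, this gives $|T\cap\Omega|\ge cm$.
\end{proof}

\begin{remark}
With randomly placed labels, $\varepsilon^2$ is also the label rate below which Laplace learning degenerates \citep{cst}. On these graphs the score thus fails to explore in the regime that motivates it. A class that lies outside $O$ receives none of the first $o(\Delta/\log M)$ labels, and a vanishing share of the first $o(M\varepsilon^2)$. The second statement remains true for an exact maximizer of $\lambda$, so a better optimizer cannot repair it.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have measured how far label selection by the spectral score can be improved on the eigenvalue that it targets. With many labels and $\delta_m\to0$, the worst-case factor over weighted graphs with $\kappa\le\bar\kappa$ lies between $2\bar\kappa-2$ and $2\bar\kappa+8$, and no single ordering can guarantee less than $\bar\kappa-1$. On the random $\varepsilon$-graphs of Section~\ref{sec:geometric}, nothing can be gained asymptotically at any vanishing label rate. On those graphs, spreading labels over the data at rates $o(\varepsilon^2)$ requires giving up asymptotic optimality for this objective.

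Several questions remain open. We have not determined the additive constant in the worst case. For nearly regular graphs and $\bar\kappa$ close to one, our bounds $\bar\kappa$ and $\bar\kappa+2\sqrt{\bar\kappa-1}$ approach one at different rates. It would also be useful to analyze scores built from several eigenvectors, and to extend Section~\ref{sec:geometric} to nearest-neighbor graphs, whose degrees do not follow the density.

\appendix
\section{Additional Proofs}

\subsection{Proof of Proposition~\ref{prop:sample}}

\begin{proof}
Given the position of $x$, its degree is binomial. By uniform continuity of $\rho$, its mean is $(1+o(1))\,\omega_D\Delta\rho(x)$. Since $\Delta/\log M\to\infty$, Chernoff's bound and a union bound give (i).

Divide the torus into cubical cells of side $1/n$, where $n=\lceil2\sqrt D/\varepsilon\rceil$. For large $M$ there are at most $M$ cells. By the same bounds, with probability tending to one, each cell contains between $c\Delta$ and $C\Delta$ vertices. Two vertices are adjacent if they lie in the same cell or in cells that share a face. In particular, the graph is connected.

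Let $Q(x)$ be the cell of $x$, and let $\hat g_Q$ be the mean of $g$ over the vertices of a cell $Q$. The variance formula and Jensen's inequality give
\begin{align}
\sum_x(g_x-\hat g_{Q(x)})^2&=\sum_Q\frac1{|Q|}\sum_{\{x,y\}\subset Q}(g_x-g_y)^2\le\frac C\Delta\En(g),\label{eq:within}\\
\sum_{Q\sim Q'}(\hat g_Q-\hat g_{Q'})^2&\le\sum_{Q\sim Q'}\frac1{|Q||Q'|}\sum_{x\in Q,\,y\in Q'}(g_x-g_y)^2\le\frac C{\Delta^2}\En(g),\label{eq:between}
\end{align}
where $Q\sim Q'$ ranges over pairs of cells that share a face.

The cells form the discrete torus $(\mathbb{Z}/n\mathbb{Z})^D$. For $D\ge2$, the effective resistance between any two of its vertices is at most $C\log n$ \citep{chandra}. Hence \eqref{eq:between} gives
\[
(\max\hat g-\min\hat g)^2\le C\Delta^{-2}(\log M)\,\En(g).
\]
By \eqref{eq:within} and Cauchy--Schwarz, $\bar g_x$ differs from the average of $\hat g_{Q(y)}$ over the neighbors $y$ of $x$ by at most $C\sqrt{\En(g)}/\Delta$. That average lies between $\min\hat g$ and $\max\hat g$, which proves (ii).

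The Laplacian of the discrete torus has spectral gap $2-2\cos(2\pi/n)\ge c\varepsilon^2$. If $\tau$ is the mean of $\hat g$ over the cells, then \eqref{eq:between} gives $\sum_Q|Q|(\hat g_Q-\tau)^2\le C\En(g)/(\Delta\varepsilon^2)$. Adding \eqref{eq:within} proves (iii).

For (iv), let $x\ne y$ and $\psi=e_x/d_x-e_y/d_y$. For every $g$,
\[
g_x-g_y=\En(g,\psi)+\bar g_x-\bar g_y,\qquad \En(\psi)\le\frac1{d_x}+\frac1{d_y}+\frac2{d_xd_y}.
\]
By \eqref{eq:res}, Cauchy--Schwarz and (ii),
\[
\sqrt{R(x,y)}\le\sqrt{\En(\psi)}+\frac{C\sqrt{\log M}}\Delta\le(1+o(1))\sqrt{\frac1{d_x}+\frac1{d_y}},
\]
uniformly in $x$ and $y$, because all degrees are of order $\Delta$ and $\log M=o(\Delta)$.
\end{proof}

\end{document}
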